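\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{PromoteRank}}

\title{Learning Where to Explore in Stochastic Click Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several algorithms learn to rank from clicks without knowing the click model. Their
gap-dependent regret bounds can exceed the regret of a model-specific algorithm by a
factor that is exponential in the list length. We show that this loss is avoidable. We
propose \alg, a polynomial-time algorithm that learns the position at which each item is
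cheapest to test. We prove a finite-time regret bound with an explicit leading term
$H\log T$, under weaker assumptions than those of \texttt{BatchRank}. In the cascade
model, $H$ is exactly the optimal constant for a learner that knows the model. In the
position-based model, and in every model where users scan until a random depth or a
random number of clicks, $H$ is optimal up to a factor that depends only on the range of
the attraction probabilities.
\end{abstract}

\section{Introduction}

In online learning to rank, an agent repeatedly displays $K$ out of $L$ items and observes
clicks. A \emph{click model} describes how the clicks depend on the list \citep{chuklin}.
Because the right model is rarely known, \citet{zoghi} asked for one algorithm that works
in many models. They bounded the $T$-step regret of their algorithm, \texttt{BatchRank}, by
\[
  \frac{192K^3L}{(1-\alpha_{\max})\Delta_{\min}}\log T+4KL(3e+K)\,,
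\]
where $\alpha_{\max}$ is the largest attraction probability and $\Delta_{\min}$ is the
smallest gap among the $K+1$ largest ones. \texttt{TopRank} \citep{toprank} reduced the
coefficient of $\log T$ to a sum over pairs of items, which is
$O(L\log(eK)/\Delta_{\min})$. \texttt{UniRank} \citep{unirank} has only one term per item,
and its coefficient is the best that we are aware of.

These bounds can still be far from what a given problem requires. In the cascade model, a
learner that knows the model can be exponentially better in $K$, by testing doubtful items
at the top of the list \citep{combes15}. In other models, the top is an expensive place for
a test, and the best position is the last one or lies in between. So a learner that does
not know the model has to learn where to explore.

This paper contributes the following:
\begin{itemize}
\item We design \alg, which measures the cost of testing each item at each position and
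then runs the cheapest tests.
\item We bound its regret by $H\log T$ plus an explicit sublogarithmic term
(Theorem~\ref{thm:upper}). The coefficient $H$ is at most $2L/\Delta_{\min}$. It is at most
a quarter of that of \texttt{UniRank} whenever both bounds apply, and can be smaller by a
factor of $2^K$. At every horizon, the whole bound is
$O(L\log(eK)\Delta_{\min}^{-1}\log(LT))$.
\item We prove lower bounds for individual instances (Theorem~\ref{thm:lower}). They match
$H$ exactly in the cascade model and its multi-click extensions. In the position-based
model and in a nonparametric family of scan models, they match $H$ up to a factor that is
independent of $K$, $L$, the gaps, and the examination probabilities.
\end{itemize}

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $\kl(a,b)$ for the KL divergence
between Bernoulli distributions. The letter $c$ denotes a universal constant that may change
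from line to line.

\section{Background}

The items are $[L]$, with $L>K$. A \emph{list} $\cR=(d_1,\dots,d_K)$ consists of $K$
distinct items. Item $d$ has \emph{attraction probability} $\alpha_d$. We number the items
so that $1>\alpha_1>\dots>\alpha_L>0$, and the agent does not know this numbering. In all
models of this section, the items attract the user independently.

\subsection{Position-Based and Cascade Models}

In the \emph{position-based model (PBM)} \citep{richardson}, the positions are examined
independently, with probabilities $s_1\ge\dots\ge s_K>0$, and every examined attractive
item is clicked. In the \emph{cascade model (CM)} \citep{craswell}, the user reads from the
top, clicks on the first attractive item, and leaves.

\subsection{Browsing Models}

The following family contains both. In a \emph{browsing model}, the user draws a
\emph{depth} $D\in[K]$ and a \emph{click budget} $C\in[K]$ from an arbitrary joint
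distribution with $P(D=K)>0$, independently of the attractions. Position $k$ is
\emph{reached} if $k\le D$ and there are fewer than $C$ clicks above it. A reached position
$k$ is examined with probability $s_k\in(0,1]$, independently of everything else. An
examined attractive item is clicked. The PBM has $D=C=K$.

A \emph{scan model} is a browsing model with $s_1=\dots=s_K=1$. The CM has $D=K$ and $C=1$.
The dependent-click model with a common termination probability has $D=K$ and a truncated
geometric $C$. The dynamic Bayesian network model with a common satisfaction probability
has independent truncated geometric $D$ and $C$; see \citet{chuklin} for both models. Any
population that mixes such users, with common attraction probabilities, is again a scan
model.

\section{Online Learning to Rank in Click Models}

\subsection{Stochastic Click Bandit}

At time $t$, the agent displays a list $\cR_t$ and observes a click vector in $\{0,1\}^K$.
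Given the past and $\cR_t$, this vector has an unknown distribution $P_{\cR_t}$. Clicks at
different positions may be arbitrarily dependent.

\begin{assumption}[Prefix examination]\label{ass:prefix}
Position $k$ of list $\cR$ is clicked with probability $\chi(\cR,k)\alpha_{d_k}$, where
$\chi(\cR,k)\in(0,1]$ depends only on $(d_1,\dots,d_{k-1})$.
\end{assumption}

Let $r(\cR)=\sum_k\chi(\cR,k)\alpha_{d_k}$ be the expected reward and $\cR^*=(1,\dots,K)$
be the \emph{sorted list}. The regret is
\[
  R(T)=\E\sum_{t=1}^T\rho(\cR_t)\,,\qquad \rho(\cR)=(r(\cR^*)-r(\cR))^+\,.
\]
This is the usual regret when $\cR^*$ maximizes $r$, as it does in \citet{zoghi}, in the
PBM, and in scan models. An algorithm, which may know $T$, is \emph{consistent} on a class
if $R(T)=o(T^a)$ for every $a>0$ and every instance in the class.

\subsection{Additional Assumptions}

Let $\chi_k=\chi(\cR^*,k)$ for $k\le K$ and $\chi_k=0$ for $k>K$. Our finite-time bound
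uses two more assumptions.

\begin{assumption}[Decreasing examination]\label{ass:decr}
$\chi(\cR,1)\ge\dots\ge\chi(\cR,K)$ for all $\cR$.
\end{assumption}

\begin{assumption}[Optimal examination]\label{ass:opt}
$\chi(\cR,k)\ge\chi_k$ for all $\cR$ and $k$.
\end{assumption}

These are Assumptions 4 and 6 of \citet{zoghi}. Assumption~\ref{ass:prefix} weakens their
Assumptions 2 and 3, in which, as they explain and use them, examination depends only on
the \emph{set} of higher items. Positive examination follows in their setting because the
optimal set is unique. We do not need their independent attractions or their examination
scaling. So our bound covers every instance on which theirs is finite. The PBM and all scan
models satisfy Assumptions~\ref{ass:prefix}--\ref{ass:opt}.

\section{Algorithm \alg}

Let $p(d)=\min\{d-1,K\}$ be the \emph{reference} of item $d\ge2$, which we write as $p$
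when $d$ is clear. Let $\Delta_d=\alpha_p-\alpha_d$ and $\Delta_{\min}=\min_d\Delta_d$. For
$k\le\min\{d,K\}$, the \emph{promotion} $\cR_{d,k}$ has item $d$ at position $k$ and fills
the other positions, in order, with the first $K-1$ items of $\cR^*$ other than $d$. In
particular, $\cR_{k,k}=\cR^*$. We write $\rho(d,k)=\rho(\cR_{d,k})$.

\alg\ (Algorithm~\ref{alg:main}) rests on two observations. First, the $L-1$ inequalities
$\alpha_d<\alpha_{p(d)}$ certify $\cR^*$. Each can be tested at \emph{any} position
$k\le p$, because $\cR_{d,k}$ and $\cR_{p,k}$ agree above that position. Second, the cost of
such a test can be estimated from clicks. A poor estimate makes the test expensive but does
not make it invalid, so low confidence suffices for the estimate.

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T\ge3$, accuracy $\eps\in(0,1/10]$
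\STATE $M\gets2L$
\WHILE{$K^3\eps^{-6}\log M\le\log T$}
  \STATE // One attempt, with fresh statistics; abandoned if it needs over $M$ steps
  \STATE $\ell\gets6\log M$
  \STATE Get a candidate list from \texttt{Sort}; rename the items so that it is $(1,\dots,K)$
  \STATE Run $\texttt{Probe}(d,k)$ for all $d\ge2$ and $k\le p(d)$
  \IF{\texttt{Certify} accepts}
    \STATE Display the candidate until time $T$ and stop
  \ENDIF
  \STATE $M\gets M^2$
\ENDWHILE
\STATE Run \texttt{Sort} with $M=LT$ and $\ell=6\log M$; display its output until time $T$
\end{algorithmic}
\end{algorithm}

Method \texttt{Sort} is \texttt{TopRank} with a different statistic. It maintains a relation
``beats'', which is initially empty. The first \emph{block} consists of the unbeaten items,
the second of the items that are unbeaten once the first block is removed, and so on. In
each step, the blocks are concatenated, each in a uniformly random order, and the first $K$
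items are displayed. Any two items $i$ and $j$ in a common block produce a \emph{vote}. The
vote is $+1$ if $i$ is above $j$ and $i$ is clicked, $-1$ if $j$ is above $i$ and $j$ is
clicked, and $0$ otherwise. Let $V_{ij}$ be the sum of these votes and $n_{ij}$ be the
number of nonzero ones. Item $i$ beats $j$ once $V_{ij}\ge\sqrt{2n_{ij}\ell}>0$. The method
returns the first $K$ blocks when they are singletons. If the relation acquires a cycle, it
returns an arbitrary list.

Method $\texttt{Probe}(d,k)$ cycles through three lists: the candidate and its promotions
$\cR_{d,k}$ and $\cR_{p,k}$. After $n$ cycles, let $\hat v$, $\hat a$, $\hat b$ be their
respective click frequencies at position $k$. Let $\hat r$, $\hat r_d$, $\hat r_p$ be their
average numbers of clicks at positions $k,\dots,K$, and put
$\hat\rho_d=(\hat r-\hat r_d)^+$ and $\hat\rho_p=(\hat r-\hat r_p)^+$. The method stops as
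soon as
\begin{equation}\label{eq:stop}
  \delta:=4K\big(\sqrt{\hat v\ell/n}+2\ell/n\big)
  \le\eps^3(\hat b-\hat a+\hat\rho_d+\hat\rho_p)\,.
\end{equation}
It records $n$, $\bar a=\hat a+\delta$, $\underline b=\hat b-\delta$,
$\bar\rho_d=\hat\rho_d+2\delta$, and $\bar\rho_p=\hat\rho_p+2\delta$. Rule \eqref{eq:stop}
ends expensive probes early.

Method \texttt{Certify} plans one test for each $d\ge2$. It considers all $k\le p$ whose
probe has $\bar a<\underline b$, and all multiples $\beta\in(0,1)$ of $\eps$. With
\[
  q=\underline b-\beta(\underline b-\bar a)\,,\qquad
  \eta_d=\frac1{\kl(\bar a,q)}\,,\qquad
  \eta_p=\frac{2\underline b}{(\underline b-q)^2}\,,
\]
it picks $(k,\beta)$ that minimizes $\bar\rho_d\eta_d+\bar\rho_p\eta_p$. We call this
minimum $\hat h(d)$. The test displays $\cR_{d,k}$ for $n+\lfloor\eta_d\log T\rfloor$ steps
and $\cR_{p,k}$ for $n+\lfloor\eta_p\log T\rfloor$ steps. It passes if the new click
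frequencies at position $k$ are at most $\bar a$ and at least $\underline b$, respectively.
If some item has no admissible $k$, or the tests do not all fit in the remaining steps of
the attempt, \texttt{Certify} rejects without testing. Otherwise it runs the tests and
accepts if all pass.

The computation is $O(L^2)$ per step, plus $O(KL/\eps)$ per attempt.

\section{Analysis}

We first define the coefficient $H$. Then we state our upper and lower bounds and discuss
them.

\subsection{Cost of a Test}

The cost of the best test for item $d$, per unit of $\log T$, and the total cost are
\begin{equation}\label{eq:H}
  h(d)=\min_{k\le p}\ \inf_{0<\beta\le1/2}
  \left\{\frac{\rho(d,k)}{\kl\big(\chi_k\alpha_d,\,\chi_k(\alpha_p-\beta\Delta_d)\big)}
  +\frac{2\alpha_p\,\rho(p,k)}{\chi_k\beta^2\Delta_d^2}\right\},
  \qquad H=\sum_{d=2}^Lh(d)\,.
\end{equation}
For a list $\cR$, let $S_m=\{d_1,\dots,d_m\}$, and let
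$x_m=\sum_{k\le m}(\alpha_k-\alpha_{d_k})\ge0$ be its \emph{deficit} at level $m\in[K]$.
Assumptions~\ref{ass:decr} and \ref{ass:opt} give
\begin{equation}\label{eq:linear}
  \rho(\cR)\le\sum_{k=1}^K\chi_k(\alpha_k-\alpha_{d_k})
  =\sum_{m=1}^K(\chi_m-\chi_{m+1})x_m\,.
\end{equation}
The deficit of $\cR_{d,k}$ is $\alpha_m-\alpha_d$ for $k\le m<d$, and zero otherwise. Take
$k=p$ and $\beta\to0$ in \eqref{eq:H}. By Lemma~\ref{lem:tech}(i),
\begin{equation}\label{eq:hbound}
  h(d)\le\frac{2\alpha_p\,\rho(d,p)}{\chi_p\Delta_d^2}
  \le2\Big(1-\frac{\chi_{p+1}}{\chi_p}\Big)\frac{\alpha_p}{\Delta_d}\,.
\end{equation}

\subsection{Regret Bound}

Let $\kappa=1/(1-\alpha_1)$ and
\[
  G=\sum_{i=1}^K\sum_{j=i+1}^L\frac{\alpha_1}{\alpha_i-\alpha_j}
  \le\frac{L\log(eK)}{\Delta_{\min}}\,.
\]
The inequality holds because $\alpha_i-\alpha_j\ge(\min\{j,K+1\}-i)\Delta_{\min}$. Note that
$K\le\sum_d\alpha_1/\Delta_d\le G$ and $H\le2G$.

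\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:prefix}--\ref{ass:opt}, for all $T\ge3$ and $\eps\in(0,1/10]$,
the regret of \alg\ satisfies
\[
  R(T)\le H\log T+c\,G\min\left\{\log(LT),\ \
  \kappa\eps\log T+\frac{K^3}{\eps^6}\log\frac{L\log T}{\eps\chi_K\Delta_{\min}}\right\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\eps=\min\{1/10,(\log T)^{-1/7}\}$. Under Assumptions~\ref{ass:prefix}--\ref{ass:opt},
$R(T)\le H\log T+O((\log T)^{6/7}\log\log T)$. Under Assumption~\ref{ass:prefix} alone,
\alg\ is consistent.
\end{corollary}

The proofs are in Appendix~\ref{app:upper}. Sorting and probing cost an amount proportional
to $\log M$, and an attempt is likely to succeed once $M$ is polylogarithmic in $T$. Only
the tests need confidence $1-1/T$. They cost about $H\log T$ and are typically run once.

\subsection{Lower Bounds}

Let $\omega=\alpha_1/\alpha_L$ and $\underline R=\liminf_{T\to\infty}R(T)/\log T$.

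\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] In any scan model with $D=K$, including the CM, every algorithm that is
consistent on the scan models with the same distribution of $(D,C)$ has
\[
  \underline R\ge H=\chi_K\sum_{d>K}\frac{\alpha_K-\alpha_d}{\kl(\alpha_d,\alpha_K)}\,.
\]
\item[(b)] In any PBM, every algorithm that is consistent on PBMs has
$\underline R\ge H/(4\kappa\omega)$.
\item[(c)] In any scan model, every algorithm that is consistent on browsing models has
$\underline R\ge H/(48\kappa\omega)^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In part (c), we must show that no list is much
more efficient than a promotion, although a list can test many items at once and can raise
examination by putting unattractive items first. We charge both gains to the deficits of the
list. By Corollary~\ref{cor}, \alg\ meets the consistency requirement in all three parts.

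\subsection{Discussion}

The coefficient of \texttt{UniRank} is
$\sum_d8\rho(d,p)/(\tilde\delta_d\tilde\Delta_d^2)$. Here $\tilde\delta_d$ is the probability
that exactly one of $d$ and $p$ is clicked when the list is uniform on
$\{\cR^*,\cR_{d,p}\}$, so $\tilde\delta_d\le\chi_p(\alpha_p+\alpha_d)$. The quantity
$\tilde\Delta_d>0$ is the minimum over lists of the mean click difference of the two items,
when they are exchanged at random and given that the difference is nonzero. A list with only
one of them shows that $\tilde\Delta_d\le\Delta_d/(\alpha_p+\alpha_d)$. By
\eqref{eq:hbound}, that coefficient is at least $4H$.

In the CM, the coefficient of \texttt{UniRank} is $16\sum_{d>K}(\alpha_K+\alpha_d)/\Delta_d$.
This is at least $8H/\prod_{k<K}(1-\alpha_k)$, and so at least $2^{K+2}H$ when
$\alpha_K\ge1/2$. By Corollary~\ref{cor} and Theorem~\ref{thm:lower}(a), not knowing that the
model is the CM costs nothing in the leading term.

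No fixed rule for the test position suffices. Let half of the users have $(D,C)=(m,K)$ and
the others $(D,C)=(K,1)$, where $m<K$. By \eqref{eq:scan}, the regret per examination of an
item $d>K$, which is $\rho(d,k)/\chi_k$, is at least $\Delta_d/2$ for $k\le m$ and equals
$\Delta_d$ for $k=K$. At position $m+1$, it is only $\Delta_d\prod_{m<k<K}(1-\alpha_k)$.

Our results have limits. The remainder in Theorem~\ref{thm:upper} is polynomial in $K$ and
only logarithmic in $1/\chi_K$, but it grows faster in $T$ than the $O(\log\log T)$ remainder
of \texttt{UniRank}. The gain is therefore guaranteed only at long horizons. The class in
Theorem~\ref{thm:lower}(c) contains instances outside the setting of \citet{zoghi}, while
those in (a) and (b) do not. We do not claim that $H$ is optimal outside the families in
Theorem~\ref{thm:lower}.

\section{Related Work}

The closest algorithms are \texttt{BatchRank}, \texttt{TopRank}, and \texttt{UniRank}. The
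last two also cover some models in which the click probability does not factor, and which we
do not treat. The blocks in \texttt{Sort} and the outline of its analysis are from
\texttt{TopRank}. The pairs $(d,p(d))$ are those that \texttt{UniRank} explores.
\texttt{RecurRank} \citep{recurrank}, which has a gap-free bound, also compares items under
a common prefix, avoids examination scaling, and measures regret against the sorted list.

The choice of the exploration position has been studied in known models. For the CM,
\citet{combes15} obtained the constant in Theorem~\ref{thm:lower}(a) and attained it by
exploring at the top; see also \citet{kveton}. Our proof of (a) is the standard argument, and
what is new there is attaining the constant without knowing the model. \citet{lagree} minimize
over positions in the PBM with known examination. \citet{komiyama} characterize the optimal
constant for unknown examination by a nonconvex program. Like theirs, our alternative
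instances trade attraction for examination.

Estimating an instance, testing the estimate, and then committing is an established scheme
\citep{karnin,endopt,dongma}. General methods for structured bandits
\citep{graves,ossb,dongma,wagenmaker} aim at an implicit optimal constant by optimizing over
all actions, of which we have exponentially many. The last three also assume a unique optimal
action, which fails in the CM.

\section{Conclusions}

We showed that a ranker can learn where to explore, in polynomial time and without knowing
the click model. The resulting regret is asymptotically optimal in the CM, and optimal up to
a factor that depends only on $\kappa$ and $\omega$ in the PBM and in all scan models. We
have not evaluated \alg\ empirically. It remains open to reduce the remainder in
Theorem~\ref{thm:upper} and to remove $\omega$ from Theorem~\ref{thm:lower}.

\appendix

\section{Notation}

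\begin{center}
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\\hline
$p=p(d)$, $\Delta_d$ & Reference of item $d$, and the gap $\alpha_p-\alpha_d$\\
$\cR_{d,k}$, $\rho(d,k)$ & Promotion of item $d$ to position $k$, and its regret\\
$\chi_k$ & Examination probability of position $k$ in $\cR^*$\\
$S_m$, $x_m$ & First $m$ items of a list, and their deficit\\
$\kappa$, $\omega$ & $1/(1-\alpha_1)$ and $\alpha_1/\alpha_L$\\
$M$, $\ell$ & Step limit of an attempt, and $6\log M$\\
$h(d)$, $\hat h(d)$ & Ideal and planned cost of the test for item $d$\\
$D$, $C$, $s_k$ & Depth, click budget, and probability of examining a reached position\\\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}\label{app:upper}

For $i<j$, let $\theta_{ij}=(\alpha_i-\alpha_j)/(\alpha_i+\alpha_j)$. The \emph{good event}
$\cE$ of an attempt is the intersection of two events:
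\begin{itemize}
\item[$\cE_1$:] Throughout \texttt{Sort}, $V_{ij}>n_{ij}\theta_{ij}-\sqrt{2n_{ij}\ell}$ for
all $i<j$ with $n_{ij}\ge1$.
\item[$\cE_2$:] In every probe and test, the click frequency of each position in each list,
after any number $n$ of displays, is within $\sqrt{2\mu\ell/n}+\ell/n$ of its mean $\mu$.
\end{itemize}
Since $\rho\ge0$, we may let the attempts run past time $T$ and charge an accepted list for
$T$ steps. Let
\[
  \Lambda=\frac{K^3}{\eps^6}\,,\qquad
  Q=\frac{L\log T}{\eps\chi_K\Delta_{\min}}\,,\qquad
  M_j=(2L)^{2^j}\quad(j\ge0)\,.
\]
Let $J$ be the first $j$ with $\Lambda\log M_j>\log T$. For $j\le J$, let $P_j$ be the
probability that none of the attempts $0,\dots,j-1$ accepts. Given that attempt $j<J$ starts,
we split its expected regret into four parts.
\begin{enumerate}
\item By Lemma~\ref{lem:bad}, its steps on the complement of $\cE$ contribute at most $K$,
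and so does the acceptance of a wrong candidate.
\item By Lemma~\ref{lem:sort}, \texttt{Sort} contributes at most $18G\ell$ until $\cE_1$ is
violated.
\item By Lemma~\ref{lem:probe}, the probes and the first $n$ displays of each list in the
tests contribute at most $c\Lambda G\ell$ on $\cE$.
\item On $\cE$, the rest of the tests contribute at most $\sum_d\hat h(d)\log T$, by
\eqref{eq:errors}. By Lemma~\ref{lem:plan}, this is at most
$(H+cG\min\{1,\kappa\eps\})\log T$.
\end{enumerate}
Tests that are run on $\cE$ pass (Lemma~\ref{lem:success}). So the fourth part is incurred in
at most one attempt. The other three sum to at most $c\Lambda G\log M_j$. The last line of
Algorithm~\ref{alg:main} costs at most $cG\log(LT)$, by Lemmas~\ref{lem:bad} and
\ref{lem:sort}. Therefore,
\begin{equation}\label{eq:total}
  R(T)\le\big(H+cG\min\{1,\kappa\eps\}\big)\log T
  +cG\Big(\Lambda\sum_{j<J}P_j\log M_j+P_J\log(LT)\Big)\,.
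\end{equation}
We bound the last bracket in two ways. Since $\log M_j$ doubles with $j$, we have
$\Lambda\sum_{j<J}\log M_j\le2\log T$, and the bracket is at most $3\log(LT)$. Since
$\log(LT)\le2\Lambda\log M_J$, it is also at most $2\Lambda\sum_{j\le J}P_j\log M_j$. By
Lemma~\ref{lem:success}, $P_{j+1}\le P_j/4$ once $\log M_j\ge c_0\log Q$, so this sum is at
most $c\log Q$. The two bounds and \eqref{eq:total} prove Theorem~\ref{thm:upper}.

The first claim of Corollary~\ref{cor} follows by substitution. For the second, all attempts
together last at most $2T^{\eps^6}=T^{o(1)}$ steps. By Lemma~\ref{lem:bad}, a wrong candidate
is accepted with probability at most $\sum_j1/(M_jT)\le1/T$. The final \texttt{Sort} violates
$\cE_1$ with probability at most $1/T$. By Lemma~\ref{lem:sort}, it does so or returns
$\cR^*$ within $O(\log T)$ expected steps. These facts need only
Assumption~\ref{ass:prefix}.\qed

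\section{Probability of Bad Events}

\begin{lemma}\label{lem:bad}
Under Assumption~\ref{ass:prefix}, the event $\cE$ fails with probability at most $1/M$. On
$\cE_1$, no item beats a more attractive item, and \texttt{Sort} can only return $\cR^*$. An
attempt accepts a wrong candidate with probability at most $1/(MT)$.
\end{lemma}
\begin{proof}
Condition on the past, and let $i$ and $j$ share a block. Let $\mu_{ij}$ be half of the
expected examination probability of the higher of their two positions, where positions below
$K$ are never examined. Exchanging $i$ and $j$ preserves the distribution of the arrangement
and the items above that position. Hence
\begin{equation}\label{eq:vote}
  P(\text{vote}=+1)=\mu_{ij}\alpha_i\,,\qquad P(\text{vote}=-1)=\mu_{ij}\alpha_j\,.
\end{equation}
So the nonzero votes of the pair form an initial segment of an i.i.d.\ sequence of signs with
mean $\theta_{ij}$. By Hoeffding's inequality and a union bound, $\cE_1$ fails with
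probability at most $L^2Me^{-\ell}$.

Event $\cE_2$ concerns at most $3K^2L+2KL\le3L^3$ i.i.d.\ sequences, each of length at most
$M$. By Bernstein's inequality, it fails with probability at most $6L^3Me^{-\ell}$. As
$M\ge2L$ and $e^{-\ell}=M^{-6}$, the two probabilities sum to at most $1/M$.

On $\cE_1$, we have $V_{ij}>-\sqrt{2n_{ij}\ell}$ for $i<j$, so $j$ never beats $i$. Each
block then contains the most attractive item that is not in an earlier block. This proves the
second claim.

Finally, a wrong candidate arises with probability at most $1/M$. Condition on it and on the
probes. In its numbering, some item $d$ is more attractive than its reference. In the test for
$d$, the true click probabilities $a$ of item $d$ and $b$ of its reference satisfy $a\ge b$,
because the prefixes agree. So $a\ge q$ or $b\le q$. By the Chernoff bound, the test passes
with probability at most $T^{-\eta_d\kl(\bar a,q)}$ in the first case and
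$T^{-\eta_p\kl(\underline b,q)}$ in the second. Both are at most $1/T$, the latter by
Lemma~\ref{lem:tech}(i).
\end{proof}

\section{Regret in Individual Attempts}

In this appendix, Assumptions~\ref{ass:prefix}--\ref{ass:opt} hold unless stated otherwise.

\begin{lemma}\label{lem:sort}
Let $\tau$ be the first step after which \texttt{Sort} has returned, used $M$ steps, or
violated $\cE_1$. The expected regret in the first $\tau$ steps is at most $18G\ell$. Under
Assumption~\ref{ass:prefix} alone, $\E\tau\le9GL\ell/(\chi_{\min}\Delta_{\min})$, where
$\chi_{\min}=\min_{\cR,k}\chi(\cR,k)$.
\end{lemma}
\begin{proof}
Let $i<j$ share a block at a step $t\le\tau$. Before this step, either $n_{ij}=0$ or
\[
  n_{ij}\theta_{ij}-\sqrt{2n_{ij}\ell}<V_{ij}<\sqrt{2n_{ij}\ell}\,.
\]
This gives $n_{ij}<8\ell/\theta_{ij}^2$ and $V_{ij}<4\ell/\theta_{ij}$. So at time $\tau$,
$V_{ij}\le1+4\ell/\theta_{ij}\le9\ell\alpha_1/(\alpha_i-\alpha_j)$. Let $W_t$ be the sum of
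$\mu_{ij}(\alpha_i-\alpha_j)$ over the pairs $i<j$ with $i\le K$ that share a block at step
$t$. By \eqref{eq:vote} and optional stopping, $\E\sum_{t\le\tau}W_t\le9G\ell$.

Fix $t\le\tau$ and a block that starts at position $k\le K$. Its most attractive item $i$
satisfies $i\le k$. Let $\bar\chi$ be the average of $\chi_m$ over the positions $m$ of the
block. The block contributes at most $\bar\chi\sum_j(\alpha_i-\alpha_j)$ to the expectation
of the middle expression in \eqref{eq:linear}, where $j$ ranges over the block. By
Assumptions~\ref{ass:decr} and \ref{ass:opt}, $\mu_{ij}\ge\bar\chi/2$. So the expected regret
at step $t$ is at most $2W_t$, which proves the first claim.

Some such block has a second item $j$, since \texttt{Sort} has not returned. Item $i$ comes
first in that block with probability at least $1/L$. Hence
$W_t\ge\chi_{\min}\Delta_{\min}/L$, which proves the second claim.
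\end{proof}

For the next two lemmas, fix $d$. For $k\le p$, let
\[
  a=\chi_k\alpha_d\,,\quad b=\chi_k\alpha_p\,,\quad g=b-a\,,\quad
  v=\chi_k\alpha_k\,,\quad \sigma=g+\rho(d,k)+\rho(p,k)\,.
\]

\begin{lemma}\label{lem:probe}
On $\cE$, $\texttt{Probe}(d,k)$ runs for $n\le cK^2\ell/(\eps^6\chi_K\Delta_d^2)$ cycles and
has regret at most $cK^2\ell\alpha_1/(\eps^6\Delta_d)$. If it stops, then
\begin{equation}\label{eq:errors}
  \bar a-a\,,\quad b-\underline b\,,\quad \bar\rho_d-\rho(d,k)\,,\quad
  \bar\rho_p-\rho(p,k)\quad\text{all lie in}\quad[0,4\eps^3\sigma]\,.
\end{equation}
\end{lemma}
\begin{proof}
The three lists have the same click probabilities above position $k$. By
Assumption~\ref{ass:decr}, all their other click probabilities are at most $v$. Put
$u=\ell/n$. From $|\hat v-v|\le\sqrt{2vu}+u\le v/2+2u$, we get $v\le2\hat v+4u$ and
$\hat v\le3v/2+2u$. Therefore,
\begin{equation}\label{eq:radius}
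  \sqrt{2vu}+u\le\frac{\delta}{2K}\,,\qquad \delta\le5K\sqrt{vu}+14Ku\,.
\end{equation}
So $\hat a$ and $\hat b$ err by at most $\delta/2$, and $\hat\rho_d$ and $\hat\rho_p$ by at
most $\delta$. The bracket on the right of \eqref{eq:stop} is thus within $3\delta$ of
$\sigma$. At stopping, $\delta\le\eps^3(\sigma+3\delta)$, so $3\delta\le4\eps^3\sigma$. This
proves \eqref{eq:errors}.

Conversely, \eqref{eq:stop} holds once $\delta\le\eps^3\sigma/2$. By \eqref{eq:linear},
$\sigma\le3v$. So \eqref{eq:radius} shows that $n\le cK^2v\ell/(\eps^6\sigma^2)$. The regret
is at most $n\sigma$. Both remaining claims follow from $\sigma\ge\chi_k\Delta_d$.
\end{proof}

\begin{lemma}\label{lem:plan}
On $\cE$, if all probes stop, then $k=p$ is admissible, $\hat h(d)\le14\alpha_p/\Delta_d$, and
\[
  \hat h(d)\le h(d)+c\min\{1,\kappa\eps\}\,\alpha_p/\Delta_d\,.
\]
\end{lemma}
\begin{proof}
Note that $b/g=\alpha_p/\Delta_d$ for every $k$. For $k=p$, we have $\rho(p,k)=0$ and
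$\rho(d,k)\le g$. So the errors in \eqref{eq:errors} are at most $g/100$. Choose a multiple
of $\eps$ in $[0.5,0.6]$. By Lemma~\ref{lem:tech}(i), both $\eta_d$ and $\eta_p$ are at most
$2b/(0.39g)^2$. Since $\bar\rho_d+\bar\rho_p\le1.02g$, we get $\hat h(d)\le14b/g$. This also
proves the last claim when $\zeta:=\kappa\eps>1/100$.

Now let $\zeta\le1/100$. Take any $(k,\beta)$ whose value $h'$ in \eqref{eq:H} is at most
$3b/g$. By \eqref{eq:hbound}, the infimum over such pairs is $h(d)$. With $q_0=b-\beta g$,
\[
  h'=\frac{\rho(d,k)}{\kl(a,q_0)}+\frac{2b\,\rho(p,k)}{\beta^2g^2}\,,\qquad
  \frac{g^2}{8b}\le\kl(a,q_0)\le\kl(a,b)\le\frac{\kappa g^2}{b}\,.
\]
Hence $\rho(d,k)\le3\kappa g$, $\rho(p,k)\le g$, and $\sigma\le5\kappa g$. The errors in
\eqref{eq:errors} are then at most $\gamma g$, where $\gamma=20\zeta\eps^2\le\eps^2/5$. In
particular, $k$ is admissible. Round $\beta$ up to a multiple of $\eps$, and let $q$,
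$\eta_d$, $\eta_p$ be the resulting quantities in \texttt{Certify}. As
$\underline b-q\ge(1-2\gamma)\max\{\beta,\eps\}g$,
\begin{equation}\label{eq:second}
  \bar\rho_p\eta_p\le\frac1{(1-2\gamma)^2}
  \Big(\frac{2b\,\rho(p,k)}{\beta^2g^2}+\frac{40\zeta b}{g}\Big)\,.
\end{equation}
Let $\xi=q_0-a\ge g/2$. Then $\bar a\le a+\eps^2\xi$ and $q\ge q_0-4\eps\xi$. We have
$\kl(a,q_0)=\int_a^{q_0}\psi(y)\,dy$, where on this interval
\[
  \psi(y)=\frac{y-a}{y(1-y)}\le\frac{\kappa\xi}{q_0}\le\frac{2\kappa}{\xi}\kl(a,q_0)\,.
\]
Moreover, $y-\bar a\ge(1-\eps)(y-a)$ for $y\ge a+\eps\xi$. It follows that
\[
  \kl(\bar a,q)\ge(1-\eps)\int_{a+\eps\xi}^{q_0-4\eps\xi}\psi(y)\,dy
  \ge(1-11\zeta)\,\kl(a,q_0)\,,
\]
and therefore
\begin{equation}\label{eq:first}
  \bar\rho_d\eta_d\le\frac1{1-11\zeta}
  \Big(\frac{\rho(d,k)}{\kl(a,q_0)}+\frac{8\gamma b}{g}\Big)\,.
\end{equation}
Adding \eqref{eq:second} and \eqref{eq:first} gives $\hat h(d)\le h'+c\zeta b/g$. Now take
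the infimum over $(k,\beta)$.
\end{proof}

\begin{lemma}\label{lem:success}
On $\cE$, all tests that are run pass. There is a universal $c_0$ such that an attempt with
$M\ge Q^{c_0}$ accepts with probability at least $3/4$.
\end{lemma}
\begin{proof}
A test uses at least as many samples as its probe. By \eqref{eq:radius}, the frequencies in
both are within $\delta/2$ of their means. So the test passes.

Since $\bar\rho_d,\bar\rho_p\ge\delta\ge1/n$, a test lasts at most $2n+n\hat h(d)\log T$
steps. By Lemmas~\ref{lem:probe} and \ref{lem:plan}, all probes and tests together need at
most $cQ^6\ell$ steps on $\cE$. By Lemma~\ref{lem:sort} and $\chi_{\min}=\chi_K$, also
$\E\tau\le cQ^6\ell$. As $Q\ge20$, both bounds are at most $M/16$ when $c_0$ is large. By
Markov's inequality and Lemma~\ref{lem:bad}, the event that $\cE$ holds and $\tau\le M/2$ has
probability at least $1-1/8-1/M\ge3/4$. On this event, the attempt accepts.
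\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Alternative Instances}

Fix a PBM or a scan model. For each $d\ge2$, choose an interval $U_d\subseteq[L]$ whose
smallest element is $d$, with $U_d=\{d\}$ when $d>K$. \emph{Alternative $d$} multiplies
$\alpha_j$ by $\theta$ for $j\in U_d$ and divides $s_i$ by $\theta$ for $i\in U_d\cap[K]$.
Here $\theta$ is slightly larger than $\theta_d=\alpha_p/\alpha_d$. The result is a browsing
model with distinct attraction probabilities, and its sorted list is $\cR_{d,p}$.

We say that $U_d$ \emph{splits} position $i$ of a list if it contains exactly one of the
numbers $i$ and $d_i$. A reached position $i$ is clicked with probability
$z_i=s_i\alpha_{d_i}$. The alternative changes $z_i$ only at split positions, where it
becomes $\theta z_i$ if $d_i\in U_d$ and $z_i/\theta$ otherwise. With the corresponding
signs, define
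\[
  I_d(\cR)=\sum_{i\text{ split by }U_d}P(i\text{ is reached})\,\kl(z_i,\theta_d^{\pm1}z_i)\,.
\]
The second argument of each divergence is at most $\alpha_1$. By Lemma~\ref{lem:tech}(i), the
divergence is at most
$\kappa z_i(\theta_d-1)^2/\theta_d=\kappa z_i\Delta_d^2/(\alpha_p\alpha_d)$. Hence
\begin{equation}\label{eq:info}
  I_d(\cR)\le\frac{\kappa\omega\Delta_d^2}{\alpha_p}
  \sum_{i\text{ split by }U_d}\chi(\cR,i)\,.
\end{equation}

\begin{lemma}\label{lem:dual}
Let $y_d\ge0$ satisfy $\sum_dy_dI_d(\cR)\le\rho(\cR)$ for all lists. Then every algorithm
that is consistent on the instance and its alternatives has $\underline R\ge\sum_dy_d$.
\end{lemma}
\begin{proof}
Fix $\zeta>0$. Let $D_d(\cR)$ be the KL divergence from $P_\cR$ to its counterpart in
alternative $d$. Reveal $(D,C)$ and apply the chain rule over positions. This bounds
$D_d(\cR)$ by the sum that defines $I_d(\cR)$, with $\theta$ in place of $\theta_d$. By
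continuity, we can fix $\theta>\theta_d$ such that $D_d\le(1+\zeta)I_d$ for all lists.

We claim that the reward of $\cR_{d,p}$ in the alternative exceeds $r(\cR^*)$. The reward of
a list is $\E\min\{C,N_D\}$, where $N_m$ is a sum of independent Bernoulli variables with
means $z_1,\dots,z_m$. Compared with $\cR^*$, the mean $z_p$ is multiplied by
$\theta/\theta_d>1$. If $d\le K$, the smaller mean $z_{p+1}$ is divided by the same factor,
which keeps the product of the two means and increases their sum. In either case, every $N_m$
is stochastically at least as large as before, and $P(N_K=0)$ strictly decreases. The claim
follows from $P(D=K)>0$.

Let $y_d>0$. The list $\cR^*$ is optimal in the original instance; for scan models, see
\eqref{eq:scan}. So a list with $\rho(\cR)=0$ has reward $r(\cR^*)$. It also has
$D_d(\cR)=0$, and hence positive regret in the alternative. Let $A$ be the event that such
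lists are displayed in at least half of the steps. By consistency, the probabilities of $A^c$
in the instance and of $A$ in the alternative are at most $T^{-1+o(1)}$. By
Lemma~\ref{lem:tech}(iii), $\E\sum_tD_d(\cR_t)\ge(1-o(1))\log T$. Multiply by $y_d$, sum over
$d$, and let $\zeta\to0$.
\end{proof}

\subsection{Regret in Scan Models}

Match the items of $S_m\setminus[m]$ with those of $[m]\setminus S_m$. The deficit $x_m$ is
the sum of the attraction differences in this matching. In any model, it follows that
\begin{equation}\label{eq:deficit}
  x_m\ge\sum_{i\le m}(\alpha_m-\alpha_{d_i})^+\,,\qquad
  x_m\ge\big|[m]\setminus S_m\big|\,(\alpha_m-\alpha_{m+1})\,.
\end{equation}
Let $N(S)$ be the number of attractive items in $S$. In a scan model,
\[
  \chi(\cR,i)=P(D\ge i,\,N(S_{i-1})<C)\,,\qquad
  r(\cR)=\sum_{m=1}^K\E\big[\mathbf 1\{D=m\}\min\{C,N(S_m)\}\big]\,.
\]
Replacing an item $j\in S_m$ by $j'\notin S_m$ changes the $m$-th summand by
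$(\alpha_{j'}-\alpha_j)P(D=m,\,N(S_m\setminus\{j\})<C)$. This probability is at least
$w_m=P(D=m,\,N([m-1])<C)$. Replacing the matched items one at a time gives
\begin{equation}\label{eq:scan}
  r(\cR^*)-r(\cR)\ge\sum_{m=1}^Kw_mx_m\,,\qquad
  \rho(d,k)=\sum_{m=k}^{\min\{d-1,K\}}w_m(\alpha_m-\alpha_d)\,.
\end{equation}
The next lemma limits the extra examination that a deficit can produce.

\begin{lemma}\label{lem:extra}
In a scan model, for any list and $m<K$, the items at the positions $i>m$ with
$\chi(\cR,i)>3\chi_{m+1}$ have total attraction probability at most $6\kappa x_m$.
\end{lemma}
\begin{proof}
Let $z=\kappa x_m$ and $\phi(y)=P(D>m,\,N(S_m)+y<C)$, which is nonincreasing. For
$\alpha>\alpha'$, a Bernoulli variable with mean $\alpha$ is the maximum of independent ones
with means $\alpha'$ and $(\alpha-\alpha')/(1-\alpha')$. Apply this to the matched pairs.
Then $N([m])$ is stochastically at most $N(S_m)+Y$, for an independent $Y\ge0$ with
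\[
  \E Y\le z\,,\qquad P(Y=0)=\prod\frac{1-\alpha}{1-\alpha'}\ge e^{-z}\,.
\]
Using Markov's inequality for the second term, we get
\[
  \chi_{m+1}\ge\E\phi(Y)\ge\max\{e^{-z}\phi(0),\ \phi(2z)/2\}\,.
\]
If there are no positions as in the statement, we are done. Otherwise let $i$ be the last
one, and let $N'=N(S_{i-1}\setminus S_m)$. Then $\chi(\cR,i)\le\E\phi(N')$. This is at most
$e^z\chi_{m+1}$, so $z>1$. It is also at most
\[
  \phi(2z)+P(N'<2z)\phi(0)\le\big(2+e^{3z}\,\E e^{-N'}\big)\chi_{m+1}
  \le\big(2+e^{3z-(1-1/e)\E N'}\big)\chi_{m+1}\,,
\]
so $\E N'<5z$. The total attraction probability at positions $m+1,\dots,i$ is therefore at
most $5z+1\le6z$.
\end{proof}

\subsection{The Three Bounds}

\noindent\textbf{Part (a).} Here $w_m=0$ for $m<K$ and $w_K=\chi_K$. By \eqref{eq:scan},
$\rho(d,k)$ is zero for $d\le K$ and equals $\chi_K\Delta_d$ for $d>K$. By convexity,
$\kl(\chi a,\chi b)\le\kl(a,b)$ for $\chi\le1$. Since $\chi_1=1$, the optimum in \eqref{eq:H}
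is at $k=1$ and $\beta\to0$. This gives the formula for $H$. For $d>K$, we have
$I_d(\cR)\le\mathbf 1\{d\in S_K\}\kl(\alpha_d,\alpha_K)$. By \eqref{eq:deficit} and
\eqref{eq:scan}, $\sum_dh(d)I_d(\cR)\le\chi_Kx_K\le\rho(\cR)$. Apply Lemma~\ref{lem:dual}.
Only the alternatives $d>K$ are used, and they change nothing but one attraction probability.

\medskip\noindent\textbf{Part (b).} Take $U_d=\{d,\dots,L\}$ for $d\le K$, so that all
alternatives are PBMs. Let $w_m=\chi_m-\chi_{m+1}$ and
$y_d=(1-\chi_{p+1}/\chi_p)\alpha_p/\Delta_d$. In the PBM, \eqref{eq:linear} is an equality.

The set $U_d$ splits no more positions $i>p$ than positions $i\le p$, and the former are
examined no more often than the latter. For $i\le p$, we have
$(1-\chi_{p+1}/\chi_p)\chi_i\le\chi_i-\chi_{p+1}$. So \eqref{eq:info} gives
\[
  y_dI_d(\cR)\le2\kappa\omega\,\Delta_d\sum_{i\le p:\ d_i\in U_d}\ \sum_{m=i}^pw_m\,.
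\]
Fix $i\le m$. The items $d$ with $d_i\in U_d$ are $d_i,p(d_i),p(p(d_i)),\dots$, and the gaps
of those with $p(d)\ge m$ telescope to $(\alpha_m-\alpha_{d_i})^+$. By \eqref{eq:deficit},
\[
  \sum_dy_dI_d(\cR)\le2\kappa\omega\sum_mw_mx_m=2\kappa\omega\,\rho(\cR)\,.
\]
Lemma~\ref{lem:dual} and \eqref{eq:hbound} give
$\underline R\ge\sum_dy_d/(2\kappa\omega)\ge H/(4\kappa\omega)$.

\medskip\noindent\textbf{Part (c).} Let $\pi_d=\min_{k\le p}\rho(d,k)/\chi_k$ be the
\emph{price} of item $d\ge2$. By \eqref{eq:scan}, $\rho(p,k)\le\rho(d,k)$. Taking
$\beta=1/2$ in \eqref{eq:H} gives $h(d)\le16\alpha_p\pi_d/\Delta_d^2$.

Let $U_d$ be the longest interval that starts at $d$ and in which all other items have prices
below $\pi_d/2$. By \eqref{eq:scan}, $\pi_{K+1}\le\dots\le\pi_L$, so $U_d=\{d\}$ for $d>K$.
If $d<d'$ and $U_d$ meets $U_{d'}$, then $d'\in U_d$ and $\pi_{d'}<\pi_d/2$. So for any family
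of these intervals with a common point, the prices $\pi_d$ sum to at most twice the largest.

Fix a list and a position $i$ with $d_i\ne i$. No other position can be split. Let $j(i)$
have the highest price among the items $j$ with $\min\{i,d_i\}<j\le\max\{i,d_i\}$. If $U_d$
contains only the larger of $i$ and $d_i$, then $d$ lies in this range, and
$\pi_d\le\pi_{j(i)}$. If it contains only the smaller, then the first item after $U_d$ lies in
this range, and $\pi_d\le2\pi_{j(i)}$. Hence the prices of all $d$ such that $U_d$ splits $i$
sum to at most $6\pi_{j(i)}$. With \eqref{eq:info},
\begin{equation}\label{eq:prices}
  \sum_dh(d)I_d(\cR)\le96\kappa\omega\sum_{i:\ d_i\ne i}\chi(\cR,i)\,\pi_{j(i)}\,.
\end{equation}

It remains to bound the last sum by the regret. Fix $i$, and write $j=j(i)$ and
$i'=\min\{i,p(j)\}$. Let $k\le i'$ be the largest position with $\chi(\cR,i)\le3\chi_k$. It
exists because $\chi_1=1$. Then
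\[
  \chi(\cR,i)\,\pi_j\le3\rho(j,k)=3\sum_{m=k}^{p(j)}w_m(\alpha_m-\alpha_j)\,.
\]
We say that position $i$ charges $\alpha_m-\alpha_j$ to each level $m$ in this sum. The
charges to a fixed level $m$ are of three kinds.
\begin{enumerate}
\item Suppose that $m\ge i'$ and $d_i>i$. Then $i'=i\le m<j\le d_i$, and the charge is at
most $\alpha_m-\alpha_{d_i}$. By \eqref{eq:deficit}, these charges total at most $x_m$.
\item Suppose that $m\ge i'$ and $d_i<i$. Then $m=p(j)=j-1$ and $d_i\le m<i$. So
$d_i\in[m]\setminus S_m$, and the charge is $\alpha_m-\alpha_{m+1}$. By \eqref{eq:deficit},
these charges total at most $x_m$.
\item Suppose that $m<i'$. Then $i>m$, and $\chi(\cR,i)>3\chi_{m+1}$ by the choice of $k$.
The charge is at most $\alpha_1\le\omega\alpha_{d_i}$. By Lemma~\ref{lem:extra}, these
charges total at most $6\kappa\omega x_m$.
\end{enumerate}
So the last sum in \eqref{eq:prices} is at most
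$24\kappa\omega\sum_mw_mx_m\le24\kappa\omega\,\rho(\cR)$. We conclude that
$\sum_dh(d)I_d(\cR)\le(48\kappa\omega)^2\rho(\cR)$, and Lemma~\ref{lem:dual} finishes the
proof.\qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:tech}
\leavevmode
\begin{enumerate}
\item[(i)] For $a,b\in(0,1)$,
\[
  \frac{(a-b)^2}{2\max\{a,b\}}\le\kl(a,b)=\int_a^b\frac{y-a}{y(1-y)}\,dy
  \le\frac{(a-b)^2}{b(1-b)}\,.
\]
\item[(ii)] Let $\hat\mu$ be the average of $n$ i.i.d.\ Bernoulli variables with mean $\mu$.
Then $P(\hat\mu\le a)\le e^{-n\kl(a,\mu)}$ for $a\le\mu$, and
$P(\hat\mu\ge a)\le e^{-n\kl(a,\mu)}$ for $a\ge\mu$ (Chernoff). Also,
$P(\hat\mu\le\mu-\sqrt{\ell/(2n)})\le e^{-\ell}$ (Hoeffding), and
$P(|\hat\mu-\mu|>\sqrt{2\mu\ell/n}+\ell/n)\le2e^{-\ell}$ (Bernstein).
\item[(iii)] Let $P$ and $P'$ be the distributions of $T$ steps of one algorithm in two
instances. For any event $A$,
\[
  P(A^c)+P'(A)\ge\frac12\exp\Big(-\E_P\sum_{t=1}^T
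  \mathrm{KL}(P_{\cR_t}\,\|\,P'_{\cR_t})\Big)\,.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The identity in (i) follows by differentiating in $b$. The lower bound uses
$y(1-y)\le\max\{a,b\}$ in the integral, and the upper bound uses $\log x\le x-1$ in the
definition of $\kl$. Part (ii) is in \citet[Chapter 2]{boucheron}. Part (iii) combines
Theorem 14.2 and Lemma 15.1 of \citet{book}.
\end{proof}

\end{document}
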